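# The Worst-Case Noise Tolerance of Online Linear SVM Classification Based on Loss-Driven Markov Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Markov sampling tries to improve the online support vector machine (SVM) by accepting or rejecting each sample according to its loss. We determine how large this improvement can be in the worst case. We consider linear online algorithms that use each sample at most once, update with nonnegative coefficients, and judge a new sample only by its label, its norm and its current score. They may also apply a log-Lipschitz acceptance test against a Gaussian reference vector. For $\varepsilon\le1/4$ and $\varepsilon/\gamma$ above an absolute constant, we construct a distribution that is separable with margin $\gamma$ apart from a fraction $\varepsilon$ of the samples. On this one distribution, every such algorithm keeps its error above $1/2-\varepsilon$ for $\exp(\Omega(\varepsilon^2/\gamma^2))$ draws, with high probability. This holds for all acceptance rules, step sizes and nonincreasing losses, convex or not. A sampler that uses the Gaussian reference attains the exponent. Hence, for a fixed target error and $\mathrm{poly}(1/\gamma)\le T\le\exp(c/\gamma^2)$ draws, the largest noise rate that the class tolerates is $\Theta(\gamma\sqrt{\ln T})$. Random sampling already tolerates order $\gamma$.**

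***Index Terms*— Lower bound, Markov sampling, noise tolerance, nonconvex loss, online support vector machine (SVM) classification.**

## I. Introduction

Online SVM classification processes one sample at a time, so it is free to choose which samples to learn from. Xu *et al.* [1] used this freedom in their Markov sampling algorithm. A candidate is accepted with a Metropolis-type probability, computed from its hinge loss and that of the previously accepted sample. On 11 benchmark data sets, this gave smaller misclassification rates than random sampling. Self-paced learning [2] and nonconvex online SVMs [3] also discount samples according to their losses. This paper asks how much could be gained by replacing the acceptance probabilities of [1] with the best possible ones.

We measure the gain by noise tolerance. Suppose that some hyperplane has margin $\gamma$ on all but a fraction $\varepsilon$ of the data, and that the goal is error $\delta$. Hinge loss minimization succeeds when $\varepsilon$ is a small multiple of $\gamma\delta$. Long and Servedio [4] and Ben-David *et al.* [5] proved that no convex loss improves this order for linear predictors. Daniely *et al.* [6] extended the lower bound, up to polylogarithmic factors, to efficient kernel methods with convex losses. In the other direction, Long and Servedio [4] gained a factor $\sqrt{\ln(1/\gamma)}$ by boosting random hyperplanes, and Birnbaum and Shalev-Shwartz [7] gained the same factor with a kernel. Diakonikolas *et al.* [8] gave a proper learner whose running time is exponential in $(\varepsilon/\gamma\delta)^2$, up to logarithmic factors. Under complexity assumptions, they also proved hardness when $\delta/\varepsilon$ is a constant or a small power of $1/\gamma$.

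The lower bounds of [4]–[6] do not apply to Markov sampling, for two reasons. First, sampling according to the current loss changes the objective and can make it nonconvex [9]. Nonconvex losses provably beat convex ones on some families of distributions [10]. Second, a Markov sampler has memory, so it need not minimize any fixed objective. A lower bound must therefore control the whole trajectory, against a rule that may adapt in every round.

We prove such a bound for the class described in the abstract and defined in Section II. It needs no convexity and no complexity assumption, and it holds even for rules that know the distribution. To our knowledge, it is the first lower bound near the threshold $\varepsilon\approx\gamma\delta$ that covers nonconvex losses or adaptive loss-based sampling. For fixed $\delta$ its exponent is optimal within the class.

Several ingredients come from earlier work. A small group of outliers that outweighs many points of small margin appears in [4] and [5]. Lifting a one-dimensional example to a sphere is used in [6]. Following the correlation of online iterates with a hidden direction is the approach of [11], and exponential drift bounds go back to [12]. The new step is a drift inequality that holds conditionally on the observed margin and for every step size.

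Section II defines the algorithms and the distribution. Section III states the lower bounds. Section IV gives the matching algorithm, and Section V concludes. The proofs are in the appendices, and the constants are not optimized.

## II. Preliminaries

### A. Loss-Driven Online Algorithms

Let $\Pi$ be a distribution of pairs $(x,y)$, where $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{-1,+1\}$. The misclassification error of $f(x)=\langle w,x\rangle+b$ is
$$\mathcal R(f)=\mathrm{Prob}\{\mathrm{sgn}(f(x))\ne y\},\qquad \mathrm{sgn}(0)=1.$$
Let $\mathcal P(\gamma,\varepsilon)$ be the set of such distributions, in any finite dimension, for which some unit vector $v$ satisfies $\mathrm{Prob}\{y\langle v,x\rangle<\gamma\}\le\varepsilon$. We call $z=yx$ the signed sample.

*Definition 1:* A *loss-driven algorithm* maintains $f_t(x)=\langle w_t,x\rangle+b_t$, starting from $w_1=0$. Let $\mathcal F_t$ be the history before round $t$. It includes standard Gaussian vectors $\xi_1,\dots,\xi_t$ and may include any other information independent of the future draws. Using $\mathcal F_t$, the algorithm chooses a reference vector $g_t\in\{0,\xi_1,\dots,\xi_t\}$ and the type of the round. It then proceeds as follows.

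1) In a *data round*, it draws a fresh candidate $(x_t,y_t)\sim\Pi$, puts $z_t=y_tx_t$, and observes $y_t$, $\|x_t\|$ and $\langle w_t,x_t\rangle$. In a *noise round*, $z_t$ is a fresh uniform unit vector, and it observes $\langle w_t,z_t\rangle$.

2) Using $\mathcal F_t$, these observations and an independent random seed, it chooses $\theta_t\in[0,1]$ and a function $Q_t:\mathbb R\to(0,1]$ such that $\ln Q_t$ is 1-Lipschitz. In a noise round, $Q_t\equiv1$.

3) It accepts $z_t$ with probability $Q_t(\langle g_t,z_t\rangle)$ and sets
$$w_{t+1}=\begin{cases}c_t\big((1-\theta_t)w_t+\theta_tz_t\big),&\text{if } z_t \text{ is accepted}\\ c_tw_t,&\text{otherwise.}\end{cases}\tag{1}$$

The scale $c_t\ge0$ and the offset $b_{t+1}$ may depend on everything so far, including all of $z_t$. The choices may be made by arbitrary measurable rules, which may depend on $\Pi$.

*Remark 1:* The reference vector is optional. With $Q_t\equiv1$, Definition 1 already contains every update
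$$w_{t+1}=(1-\eta_t\lambda_t)w_t-\eta_t\,\phi_t'(y_tf_t(x_t))\,y_tx_t$$
with $\eta_t\ge0$, $0\le\eta_t\lambda_t\le1$ and a nonincreasing loss $\phi_t$. Projection onto a ball is a choice of $c_t$. Gaussian perturbations and random restarts are obtained from noise rounds. Any acceptance rule based on the losses of the candidate and of earlier samples is included, by taking $\theta_t=0$ on rejection.

In particular, the class contains [1, Algorithm 1] with candidates drawn from $\Pi$. We read that algorithm as discarding rejected candidates and updating with the newly accepted sample. Its Step 4 is printed with the index $t-1$, but this reading is the one under which accepting every candidate gives the ordinary online SVM, as [1, Remark 2] states. Throughout, $T$ counts all rounds, including rejections.

### B. The Hard Distribution

Assume that
$$0<\varepsilon\le1/4,\qquad 0<\gamma\le\varepsilon/20000,\tag{2}$$
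and put
$$d=\Big\lfloor\frac{\varepsilon}{200\gamma^2}\Big\rfloor,\qquad \kappa=\frac1\gamma,\qquad \beta=\frac{\gamma\sqrt d}{10},\qquad H=\beta\sqrt d=\frac{\gamma d}{10}.$$
These choices give
$$d\ge100,\qquad \kappa\le\frac d{99},\qquad \gamma\le\beta\le\frac1{250},\qquad H\ge\frac{\varepsilon}{2100\gamma}.\tag{3}$$

*Definition 2:* Fix a unit vector $v\in\mathbb R^d$. Draw a unit vector $z$ as follows.

- With probability $1-\varepsilon$, $z$ is uniform on $\{z:\|z\|=1,\ \langle v,z\rangle=\gamma\}$. We call this the clean part.
- With probability $\varepsilon$, $z$ has density proportional to $e^{-\kappa\langle v,z\rangle}$ on the unit sphere. We call this the outlier part.

Let $y$ be an independent uniform sign and let $x=yz$. The law of $(x,y)$ is denoted by $\Pi_{\gamma,\varepsilon}$.

Clearly $\Pi_{\gamma,\varepsilon}\in\mathcal P(\gamma,\varepsilon)$. We measure progress by the correlation
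$$p(w)=\langle w,v\rangle/\|w\|,\qquad p(0)=-\infty.$$

## III. Estimating Misclassification Error From Below

A predictor must become correlated with $v$ before it can do much better than guessing. The distribution is tuned so that, when $p(w)$ is of order $\beta$, the margin of a sample does not reveal whether it is an outlier. At each typical value of the margin, the outliers then push $p(w)$ down more strongly than the clean samples push it up.

To state this precisely, suppose that $p=p(w_t)\in(\beta,3\beta]$. Put $\hat w=w_t/\|w_t\|$ and $q=\sqrt{1-p^2}$. Write $v=p\hat w+qv'$, where $v'$ is a unit vector orthogonal to $\hat w$. Decompose the new sample as
$$z_t=m\hat w+\sqrt{1-m^2}\,\big(\tau v'+\sqrt{1-\tau^2}\,\omega\big),\tag{4}$$
where $\omega$ is a unit vector orthogonal to $\hat w$ and $v'$. The algorithm observes $m$, while its progress depends on $\tau$. Call a vector $g$ *regular* if $|\langle g,v\rangle|\le H$ and $\|g\|\le2\sqrt d$.

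*Proposition 1:* Assume (2), and run a loss-driven algorithm on $\Pi_{\gamma,\varepsilon}$. Let $K=\beta d/2$ and $G=\{|m|\le2\beta,\ |\langle g_t,\omega\rangle|\le H\}$. If $p(w_t)\in(\beta,3\beta]$ and $g_t$ is regular, then
$$E\big[e^{Kp(w_{t+1})}\mathbf 1_G\,\big|\,\mathcal F_t\big]\le e^{Kp(w_t)}.$$

Appendix A contains the proof. The inequality makes the interval $(\beta,3\beta]$ a barrier for every rule at once, which leads to our main result.

*Theorem 1:* Assume (2). For every loss-driven algorithm run on $\Pi_{\gamma,\varepsilon}$ and every $T\ge1$,
$$\mathrm{Prob}\Big\{\min_{t\le T+1}\mathcal R(f_t)<\frac12-\varepsilon\Big\}\le10\,T\exp\Big(-10^{-8}\,\frac{\varepsilon^2}{\gamma^2}\Big).$$

For example, take $\varepsilon=0.01$ and let $\gamma$ be small. A hyperplane classifies 99% of the data with margin $\gamma$. Yet, with high probability, every iterate has error at least 49% for $\exp(\Omega(1/\gamma^2))$ rounds. Since the bound covers all iterates, early stopping and validation do not help.

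Adding a group of easy samples gives a version for small target errors.

*Proposition 2:* Let $0<\delta\le1/4$, $\gamma>0$ and $160000\,\gamma\delta\le\varepsilon\le\delta$. There is a distribution in $\mathcal P(\gamma,\varepsilon)$ on which every loss-driven algorithm satisfies
$$\mathrm{Prob}\Big\{\min_{t\le T+1}\mathcal R(f_t)<\delta\Big\}\le10\,T\exp\Big(-10^{-10}\,\frac{\varepsilon^2}{\gamma^2\delta^2}\Big)\qquad\forall T\ge1.$$

Both results are proved in Appendix B. Compare them with [4] and [5], which describe minimizers of a fixed convex loss. Here the loss may be nonconvex, may change in every round, and may be combined with any loss-based selection rule. Proposition 2 shows that, for online algorithms, all this freedom raises the tolerable noise rate by a factor of at most $O(\sqrt{\ln T})$.

*Remark 2:* The restriction to nonnegative coefficients is essential. The mean of $z$ under $\Pi_{\gamma,\varepsilon}$ is a negative multiple of $v$, so a learner that may negate its predictor solves this instance easily. Theorem 1 is therefore not a computational hardness result for halfspaces. It applies to sampling because a sampler can only give the examples nonnegative weights.

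*Remark 3:* In [1], candidates are drawn from a finite training set. Suppose this set consists of $n$ independent samples and is accessed only through uniform draws. No index is drawn twice, except with probability $T^2/(2n)$. The two lower bounds then hold with this term added.

*Remark 4:* As printed, [1, Th. 1] bounds the excess error over the Bayes rule by $CT^{-\hat\theta}$, with $C$ independent of $\Pi$. That cannot hold. Take the linear kernel, independent samples and $\Pi_{\gamma,1/10}$. The Bayes error is at most $1/10$, while Theorem 1 keeps the error at least $2/5$ for a time that tends to infinity as $\gamma\to0$. A distribution-dependent term, such as the regularization error in [1, eq. (11)], is needed.

## IV. An Online SVM Algorithm That Attains the Bound

### A. Sampling With a Random Reference

We now show that the factor $\sqrt{\ln T}$ is attained within Definition 1. A Gaussian vector has a component of size $h$ along $v$ with probability about $e^{-h^2/2}$. Long and Servedio [4] used such lucky vectors as weak classifiers. We use them to filter the samples of an ordinary online SVM.

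Given $\gamma$, $\varepsilon$ and $\delta$, put
$$B=\sqrt{2\ln(8/\delta)},\qquad N=\Big\lceil\frac{64}{\gamma^2\delta}\Big\rceil,\qquad h=\frac{64\,\varepsilon B}{\gamma\delta},\qquad J=\lceil10e^{h^2}\rceil.$$

**Algorithm 1** Online SVM Classification With a Random Reference

*Step 1:* Draw a standard Gaussian vector $g$ and set $w=0$. The offset is always $0$.

*Step 2:* Draw a candidate $(x,y)$ and accept it with probability $\min\{1,e^{B+y\langle g,x\rangle}\}$.

*Step 3:* If it is accepted and $y\langle w,x\rangle<1$, replace $w$ by $w+yx$.

*Step 4:* Repeat Steps 2 and 3 until $N$ candidates have been drawn. This completes one epoch.

*Step 5:* Return to Step 1 until $J$ epochs are complete.

*Remark 5:* The acceptance probability is $e^{-\ell}$, where $\ell$ is a shifted hinge loss of $g$. This is the Metropolis ratio against a current sample of zero loss, so the sampler needs no memory. Algorithm 1 is loss-driven and uses at most $(N+1)J$ rounds, counting one round for each reset.

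### B. Noise Tolerance

*Theorem 2:* Let $0<\gamma\le1$, $0<\delta\le1/4$, $0<\varepsilon\le\delta/16$ and $\Pi\in\mathcal P(\gamma,\varepsilon)$. With probability at least $0.9$, some iterate of Algorithm 1 has misclassification error less than $\delta$.

Let $\varepsilon^*(\gamma,\delta,T)$ be the supremum of the noise rates $\varepsilon$ that loss-driven algorithms can tolerate in $T$ rounds. By this we mean that, in each dimension, one algorithm produces an iterate of error less than $\delta$ with probability at least $0.9$ for every $\Pi\in\mathcal P(\gamma,\varepsilon)$.

*Corollary 1:* Let $0<\gamma\le1$, $0<\delta\le1/4$ and $10^6(\gamma^2\delta)^{-2}\le T\le\exp(10^{-11}\gamma^{-2})$. Then
$$\frac{\gamma\delta}{128}\sqrt{\frac{\ln T}{\ln(8/\delta)}}\ \le\ \varepsilon^*(\gamma,\delta,T)\ \le\ 2\cdot10^5\,\gamma\delta\sqrt{\ln T}.$$

The proofs are in Appendix C. For fixed $\delta$, the two sides agree up to a constant. Up to logarithmic factors, the exponent in Theorem 2 was already reached by the batch algorithm of [8]. The role of Theorem 2 is to show that the lower bound is sharp within its own class.

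## V. Conclusion

We bounded the worst-case benefit of loss-driven sampling for online linear classification. On one explicit distribution, no algorithm in the class does much better than guessing before $\exp(\Omega(\varepsilon^2/\gamma^2))$ draws. For a fixed target error, and in the range of Corollary 1, the optimal noise tolerance is $\Theta(\gamma\sqrt{\ln T})$. Gains such as those observed in [1] therefore cannot be turned into a worst-case tolerance beyond this order by any change of the loss-based acceptance rule.

Three questions remain. We do not know whether the factor $\sqrt{\ln T}$ can be attained without a reference vector. The two sides of Corollary 1 differ by a factor of order $\sqrt{\ln(1/\delta)}$. Finally, our proof does not cover repeated updates with a retained sample, minibatches, averaged iterates, nonlinear kernels, or a reference model trained on the data as in [13].

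## Appendix A

This appendix proves Proposition 1. Let $U$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^n$, where $n\ge4$. Its density is
$$h_n(u)=C_n(1-u^2)^{(n-3)/2},\qquad C_{n-1}\le C_n\le\sqrt{n/(2\pi)}.$$
We use the standard cap estimate [14]
$$\mathrm{Prob}\{U>r\}\le e^{-nr^2/2},\qquad r\ge0.\tag{5}$$
The function $Z_n(x)=Ee^{xU}$ is even, at least $1$, and nondecreasing in $|x|$. Write $Z=Z_{d-1}$ and $\psi=\ln Z$.

*Lemma 1:* Under (2), the following hold.

1) $Z_d(\kappa)\le Z(\kappa)$.

2) $\psi'(x)\le x/(d-2)$ for $x\ge0$, and $\psi'(x)\ge x/(2d)$ for $0\le x\le\kappa$.

3) For $0\le x\le\kappa$ and $a\ge0$,
$$e^{-a^2/d}Z(x-a)\le e^{-ax/(4d)}Z(x).$$

*Proof:* A coordinate in dimension $d$ has the law of a coordinate in dimension $d-1$ times an independent factor in $[0,1]$. This gives 1).

Let $E_x$ denote expectation under the density $e^{xu}h_{d-1}(u)/Z(x)$. The derivative of $(1-u^2)h_{d-1}(u)$ is $-(d-2)uh_{d-1}(u)$. Integration by parts therefore gives
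$$\psi'(x)=E_xU=\frac{x\,(1-E_xU^2)}{d-2}.$$
For $0\le x\le\kappa$, (3) and (5) give $E_xU^2\le\frac14+2e^{x-(d-1)/8}\le\frac12$. This proves 2).

If $a\le x$, then 2) gives
$$\psi(x)-\psi(x-a)\ge\frac{a(2x-a)}{4d}\ge\frac{ax}{4d}.$$
If $a>x$, then $\psi(x)\ge0$ and
$$\psi(x-a)\le\frac{(a-x)^2}{2(d-2)}\le\frac{a(a-x)}{d}.$$
In both cases 3) follows. $\blacksquare$

In the coordinates (4), put
$$\rho=q\sqrt{1-m^2},\qquad k=\kappa\rho,\qquad \tau_0=(\gamma-pm)/\rho.$$
Then $\langle v,z_t\rangle=pm+\rho\tau$, and a clean sample has $\tau=\tau_0$. If $|m|\le2\beta$, then $|\tau_0|<1$ and $\rho^2\ge1-13\beta^2$.

*Lemma 2:* In a data round, $\omega$ is uniform and independent of $(m,\tau)$. For $|m|\le2\beta$, the conditional law of $\tau$ given $(m,\omega)$ is proportional to
$$\nu(d\tau)=A\,\delta_{\tau_0}(d\tau)+\frac{\varepsilon e^{k\tau_0-1}}{Z_d(\kappa)}\,e^{-k\tau}h_{d-1}(\tau)\,d\tau.\tag{6}$$
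Here $\delta_{\tau_0}$ is a point mass, and $A\le2e^{-d\tau_0^2/4}$.

*Proof:* The statement about $\omega$ follows from invariance under rotations that fix $\hat w$ and $v$.

Under the uniform law on the sphere, $m$ and $\tau$ are independent with densities $h_d$ and $h_{d-1}$. The clean part is this law conditioned on $pm+\rho\tau=\gamma$. Under it, $m$ has density
$$h_d(m)\,\frac{h_{d-1}(\tau_0)}{\rho\,h_d(\gamma)}.$$
The outlier part has density $e^{-\kappa pm-k\tau}/Z_d(\kappa)$ relative to the uniform law, and $-\kappa pm=k\tau_0-1$. Cancelling the common factor $h_d(m)$ gives (6), with
$$A=\frac{(1-\varepsilon)h_{d-1}(\tau_0)}{\rho\,h_d(\gamma)}\le\frac{e^{\gamma^2d}}{\rho}\,e^{-(d-4)\tau_0^2/2}\le2e^{-d\tau_0^2/4}.\qquad\blacksquare$$

*Proof of Proposition 1:* Condition on $\mathcal F_t$, the seed, the label, and a pair $(m,\omega)$ for which $G$ holds. The label is independent of $z_t$, and $\|z_t\|=1$. Thus $\theta_t$ and $Q_t$ are now fixed, and in a data round $\tau$ has the law in Lemma 2. If $c_t=0$, then $e^{Kp(w_{t+1})}=0$, and a positive $c_t$ does not affect the correlation. We may therefore take $c_t=1$.

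*Step 1: Reduction to an inequality in $\tau$.* If $z_t$ is accepted, the new direction is
$$\hat w\cos\varphi+\big(\tau v'+\sqrt{1-\tau^2}\,\omega\big)\sin\varphi.$$
The angle $\varphi\in[0,\pi]$ depends only on $\theta_t$, $\|w_t\|$ and $m$. Since $\cos\varphi\le1-\frac12\sin^2\varphi$ and $p>\beta$,
$$p(w_{t+1})=p\cos\varphi+q\tau\sin\varphi\le p+q\tau\sin\varphi-\tfrac\beta2\sin^2\varphi.$$
Put $a=Kq\sin\varphi\in[0,K]$. Because $K=\beta d/2$, we obtain
$$K\big(p(w_{t+1})-p\big)\le a\tau-a^2/d.\tag{7}$$

In a noise round, $\tau$ has density $h_{d-1}$. The claim then follows from (7) and Lemma 1, part 3), with $x=0$.

In a data round, let $Q(\tau)$ be the acceptance probability as a function of $\tau$, and let
$$F(\tau)=1-e^{a\tau-a^2/d}.$$
A rejection leaves the correlation unchanged. By (7), it suffices to prove that
$$\int Q(\tau)F(\tau)\,\nu(d\tau)\ge0.\tag{8}$$

*Step 2: The outlier part.* The function $F$ is nonnegative to the left of $\tau_*=a/d\in[0,\beta/2]$ and nonpositive to its right. Regularity of $g_t$ gives
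$$|\langle g_t,v'\rangle|\le\frac{H+3\beta\cdot2\sqrt d}{q}=\frac{7H}{q}.$$
Moreover, for all $\tau\in[-1,1]$,
$$\Big|\sqrt{1-\tau^2}-\sqrt{1-\tau_*^2}\Big|\le\frac{1+\tau_*}{\sqrt{1-\tau_*^2}}\,|\tau-\tau_*|\le1.01\,|\tau-\tau_*|.$$
Now use (4), the bound $|\langle g_t,\omega\rangle|\le H$ and the Lipschitz property of $\ln Q_t$. They give
$$|\ln Q(\tau)-\ln Q(\tau_*)|\le L|\tau-\tau_*|,\qquad L=9H.\tag{9}$$
Considering the two signs of $F$ separately, we get
$$Q(\tau)F(\tau)\ge Q(\tau_*)\,e^{L(\tau-\tau_*)}F(\tau)\qquad\forall\tau\in[-1,1].$$

Put $k'=k-L$. Since $L=0.9\,\gamma^2d\,\kappa\le\kappa/800$, we have $\kappa/2\le k'\le\kappa$. Let $I$ be the contribution of the second term of (6) to (8). Lemma 1, part 3), yields
$$\begin{aligned}I&\ge\frac{\varepsilon e^{k\tau_0-1}}{Z_d(\kappa)}\,Q(\tau_*)e^{-L\tau_*}\big(Z(k')-e^{-a^2/d}Z(k'-a)\big)\\&\ge\varepsilon e^{k\tau_0-1}\,Q(\tau_*)e^{-L\tau_*}\,\frac{Z(k')}{Z_d(\kappa)}\,\big(1-e^{-ak'/(4d)}\big)\ \ge\ 0.\end{aligned}\tag{10}$$
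Also,
$$\kappa^2-k'^2\le13\kappa^2\beta^2+18\kappa H=1.93\,d\le2(d-2).$$
By Lemma 1, parts 1) and 2), this implies
$$Z(k')/Z_d(\kappa)\ge e^{-1}.\tag{11}$$

*Step 3: Comparison with the clean part.* If $\tau_0\le\tau_*$, then $F(\tau_0)\ge0$, and (8) follows from (10).

Suppose that $\tau_0>\tau_*$, so that $a<d\tau_0$. The number $r=a\tau_0-a^2/d$ is nonnegative and satisfies both $r\le a\tau_0$ and $r\le d\tau_0^2/4$. Using $e^r-1\le re^r$ and the bound on $A$, we find
$$-A\,Q(\tau_0)F(\tau_0)\le2\,Q(\tau_0)\,a\tau_0.\tag{12}$$

On the other hand, (9) gives $Q(\tau_*)e^{-L\tau_*}\ge Q(\tau_0)e^{-L\tau_0}$. We also have $ak'/(4d)\le k'\tau_0/4$. Insert these bounds and (11) into (10), and use $1-e^{-x}\ge xe^{-x}$ and $e^x\ge ex$. This gives
$$I\ge\varepsilon\,Q(\tau_0)\,e^{-2}\,\frac{ak'}{4d}\,e^{3k'\tau_0/4}\ge\frac{3\varepsilon k'^2}{16e\,d}\,Q(\tau_0)\,a\tau_0.$$
Finally,
$$\frac{3\varepsilon k'^2}{16e\,d}\ge\frac{3\varepsilon}{64e\,\gamma^2d}\ge\frac{600}{64e}>2.$$
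Hence $I$ is at least the right side of (12), and (8) holds. $\blacksquare$

## Appendix B

*Proof of Theorem 1:* Write $p_t=p(w_t)$ and $s_t=\langle v,z_t\rangle$. Let $u_t$ be the cosine of the angle between the components of $w_t$ and $z_t$ orthogonal to $v$. Put $u_t=0$ if $w_t$ is a multiple of $v$. Otherwise $u_t$ has density $h_{d-1}$ given $\mathcal F_t$, in either type of round. For $w_t\ne0$, the normalized margin is
$$m_t=\frac{\langle w_t,z_t\rangle}{\|w_t\|}=p_ts_t+\sqrt{1-p_t^2}\,\sqrt{1-s_t^2}\;u_t.\tag{13}$$

*Step 1: Typical rounds.* Call round $t$ *typical* if all of the following hold:

- $g_t$ is regular;
- $-1/4\le s_t\le\beta$ and $|u_t|\le\beta$;
- if $p_t\in(\beta,3\beta]$, then $|\langle g_t,\omega\rangle|\le H$ in the coordinates (4).

By Gaussian concentration, each $\xi_j$ fails to be regular with probability at most $2e^{-H^2/2}+e^{-d/2}$.

A clean sample has $s_t=\gamma\le\beta$. The outlier density is at most $1$ where $s_t>0$, and at most $e^\kappa$ everywhere. Thus (3) and (5) give, in either type of round,
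$$\mathrm{Prob}\{s_t>\beta\}\le e^{-H^2/2},\qquad \mathrm{Prob}\{s_t<-1/4\}\le e^{\kappa-d/32}\le e^{-d/64}.$$
Also $\mathrm{Prob}\{|u_t|>\beta\}\le2e^{-(d-1)\beta^2/2}$. For regular $g_t$, the last condition fails with probability at most $2e^{-(d-2)\beta^2/8}$, because $\omega$ is uniform in dimension $d-2$.

Each of these exponentials is at most $e^{-H^2/9}$. So the first $T$ rounds are all typical, except with probability $9Te^{-H^2/9}$.

*Step 2: The barrier.* We claim that a typical round with $p_t\le\beta$ ends with $p_{t+1}\le2\beta$. If $w_t=0$, then $p_{t+1}\le s_t\le\beta$. Otherwise, $w_{t+1}$ is a nonnegative multiple of a convex combination of $w_t/\|w_t\|$ and $z_t$. This combination has inner product at most $\beta$ with $v$. By (13), $|m_t|\le1/2$, so the combination has norm at least $1/2$. The claim follows.

In a typical round with $p_t\in(\beta,3\beta]$, (13) gives $|m_t|\le3\beta/4+\beta\le2\beta$. Thus the event $G$ of Proposition 1 occurs.

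Let $E_t$ be the event that round $t$ is typical. Combining the two cases, we have on $\{p_t\le3\beta\}$ that
$$E\big[e^{Kp_{t+1}}\mathbf 1_{E_t}\,\big|\,\mathcal F_t\big]\le e^{Kp_t}+e^{2K\beta}.\tag{14}$$
Let $S_t$ be the event that rounds $1,\dots,t-1$ are typical and $p_1,\dots,p_t\le3\beta$. Put
$$X_t=e^{Kp_t}\mathbf 1_{S_t},\qquad D_t=S_t\cap E_t\cap\{p_{t+1}>3\beta\}.$$
The event $S_t\cap E_t$ is the disjoint union of $S_{t+1}$ and $D_t$. Hence (14) gives
$$EX_{t+1}+e^{3K\beta}\,\mathrm{Prob}(D_t)\le EX_t+e^{2K\beta}.$$
Summing over $t\le T$ and using $X_1=0$, we obtain
$$\sum_{t=1}^T\mathrm{Prob}(D_t)\le Te^{-K\beta}=Te^{-H^2/2}.$$
Together with Step 1 and (3), this shows that
$$\mathrm{Prob}\Big\{\max_{t\le T+1}p_t>3\beta\Big\}\le10Te^{-H^2/9}\le10T\exp\Big(-10^{-8}\,\frac{\varepsilon^2}{\gamma^2}\Big).\tag{15}$$

*Step 3: From correlation to error.* Let $f(x)=\langle w,x\rangle+b$ with $p=p(w)\le3\beta$. If $w=0$, the classifier is constant and $\mathcal R(f)=1/2$. Otherwise, scale $f$ so that $\|w\|=1$. On the clean part, its error is
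$$\tfrac12\big(\mathrm{Prob}\{\langle w,z\rangle<-b\}+\mathrm{Prob}\{\langle w,z\rangle\le b\}\big).\tag{16}$$
By (13), $\langle w,z\rangle=p\gamma+V$ with $V$ symmetric. Without the shift $p\gamma$, expression (16) equals $1/2$. A nonpositive shift cannot decrease it.

If $0<p\le3\beta$, the density of $V$ is at most $C_{d-1}/\sqrt{(1-p^2)(1-\gamma^2)}\le\sqrt d$. The shift then decreases (16) by at most
$$3\beta\gamma\sqrt d=0.3\,\gamma^2d\le\varepsilon/600.$$
In all cases,
$$\mathcal R(f)\ge(1-\varepsilon)\Big(\frac12-\frac{\varepsilon}{600}\Big)\ge\frac12-\varepsilon.$$
The theorem now follows from (15). $\blacksquare$

*Proof of Proposition 2:* The parameters $\gamma'=2\gamma$ and $\varepsilon'=\varepsilon/(4\delta)$ satisfy (2). Embed $\Pi_{\gamma',\varepsilon'}$ from $\mathbb R^d$ into $\mathbb R^{d+1}$, and let $e_0$ be the new coordinate vector. With probability $4\delta$, draw from $\Pi_{\gamma',\varepsilon'}$. Otherwise, draw an *easy* sample $(ye_0,y)$ with a uniform sign $y$.

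The unit vector $(v+e_0)/\sqrt2$ has margin at least $\gamma$ on the clean and the easy samples. The outliers have mass $4\delta\varepsilon'=\varepsilon$. So the mixture lies in $\mathcal P(\gamma,\varepsilon)$.

Run a loss-driven algorithm on the mixture, and let $\bar w_t$ be the projection of $w_t$ onto $\mathbb R^d$. We check that $(\bar w_t,b_t)$ is produced by a loss-driven algorithm on $\Pi_{\gamma',\varepsilon'}$. Regard the mixture coin and the easy label as part of the seed, and project the Gaussian vectors onto $\mathbb R^d$.

- On a sample from $\Pi_{\gamma',\varepsilon'}$, all scores depend only on the projected vectors, and (1) holds for $\bar w_t$.
- On an easy sample, $\bar w_t$ is only multiplied by a nonnegative number. This is a round with $\theta_t=0$.
- In a noise round, put the last coordinate of $z_t$ into the seed. The projection of $z_t$ is a known multiple of an independent uniform unit vector, so the update of $\bar w_t$ again has the form (1).

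Theorem 1 therefore applies. Outside its exceptional event, every iterate has error at least $4\delta(\frac12-\varepsilon')\ge\delta$ on the mixture. The exponent is
$$10^{-8}\Big(\frac{\varepsilon'}{\gamma'}\Big)^2=\frac{10^{-8}\varepsilon^2}{64\gamma^2\delta^2}\ge10^{-10}\frac{\varepsilon^2}{\gamma^2\delta^2}.\qquad\blacksquare$$

## Appendix C

*Proof of Theorem 2:* Let $v$ be a unit vector witnessing $\Pi\in\mathcal P(\gamma,\varepsilon)$. Write
$$s=\langle v,z\rangle,\qquad s_-=\max\{-s,0\},\qquad Q(z)=\min\{1,e^{B+\langle g,z\rangle}\}.$$
Consider one epoch, with iterates $w_1=0,w_2,\dots,w_{N+1}$.

*Step 1: A fixed reference.* We use the perceptron potential [15] $\|w-2v/\gamma\|^2$, which starts at $4/\gamma^2$. An update with $z$ changes it by at most $3-4s/\gamma$. This is at most $-1$ if $s\ge\gamma$, and at most $3+4s_-/\gamma$ otherwise. Hence, given $g$, the expected number of updates with $s\ge\gamma$ is at most
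$$\frac4{\gamma^2}+N\Big(3\varepsilon+\frac4\gamma E_z[s_-Q(z)]\Big).$$
A sample misclassified by $w_t$ falls into one of three cases: $s<\gamma$; or $s\ge\gamma$ and $\langle g,z\rangle<-B$; or $s\ge\gamma$ and it is certain to cause an update. Therefore
$$E\Big[\frac1N\sum_{t=1}^N\mathcal R(f_t)\,\Big|\,g\Big]\le4\varepsilon+\frac4{\gamma^2N}+\mathrm{Prob}_z\{s\ge\gamma,\ \langle g,z\rangle<-B\}+\frac4\gamma E_z[s_-Q(z)].\tag{17}$$

*Step 2: A shifted reference.* Let $\tilde P$ be the law of the epoch when $g\sim N(hv,I)$. For fixed $z$, we then have $\langle g,z\rangle=hs+Y$, where $Y$ is a centered Gaussian of variance at most $1$. So the third term of (17) has mean at most $\frac12e^{-B^2/2}=\delta/16$.

For $r\ge0$ and real $x$, we have $r\min\{1,e^{x-r}\}\le\max\{x,0\}+1$. Apply this with $r=hs_-$ and $x=B+Y$. Since $B\ge2$, the mean over $g$ of $s_-Q(z)$ is at most $(B+2)/h\le2B/h$. This quantity vanishes unless $s<0$, which has probability at most $\varepsilon$. So the last term of (17) has mean at most $8\varepsilon B/(\gamma h)=\delta/8$.

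The first two terms are at most $\delta/4$ and $\delta/16$. Thus the average error has mean at most $\delta/2$ under $\tilde P$. Let $W$ be the event that some iterate of the epoch has error less than $\delta$. Markov's inequality gives $\tilde P(W)\ge1/2$.

*Step 3: Change of measure.* Under the true law $P$, the likelihood ratio $d\tilde P/dP=e^{h\langle g,v\rangle-h^2/2}$ has second moment $e^{h^2}$. By the Cauchy–Schwarz inequality,
$$P(W)\ge e^{-h^2}\tilde P(W)^2\ge e^{-h^2}/4.$$
The epochs are independent, so all $J$ of them fail with probability at most $e^{-2.5}<0.1$. $\blacksquare$

*Proof of Corollary 1:* First let $\varepsilon$ be the left side of the claimed inequality. Then $\varepsilon\le\delta/16$ and $h^2=\frac12\ln T$. Algorithm 1 uses at most
$$(N+1)J\le\frac{66}{\gamma^2\delta}\cdot11\sqrt T\le T$$
rounds. Theorem 2 gives the lower estimate.

Now let $\varepsilon$ be the right side. Then $160000\,\gamma\delta\le\varepsilon\le\delta$, and Proposition 2 bounds the success probability by $10T^{-3}<0.9$. The classes $\mathcal P(\gamma,\varepsilon)$ increase with $\varepsilon$, so no larger noise rate is tolerated either. $\blacksquare$
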